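\documentclass[runningheads]{llncs}
\usepackage{amssymb}
\usepackage{amsmath}

\newcommand{\ZZ}{{\mathbb Z}}
\newcommand{\QQ}{{\mathbb Q}}
\newcommand{\RR}{{\mathbb R}}
\newcommand{\EE}{{\mathbb E}}
\newcommand{\len}{\operatorname{len}}
\newcommand{\ex}{\operatorname{ex}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\cL}{{\mathcal L}}
\newcommand{\cD}{{\mathcal D}}
\newcommand{\cU}{{\mathcal U}}
\newcommand{\cF}{{\mathcal F}}
\newcommand{\br}{{\mathbf r}}
\newcommand{\bc}{{\mathbf c}}
\newcommand{\one}{{\mathbf 1}}
\newcommand{\al}{\alpha}

\begin{document}

\title{The Least Size of Triangular Decompositions of Random Integer Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Least Size of Triangular Decompositions}
\institute{}
\maketitle

\begin{abstract}
The triangular decomposition $A=PLDUQ$ of Malaschonok and Scherbinin keeps
minors of $A$ in the factors $L$ and $U$. We determine how far this output can
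be shortened for a random integer matrix of order $n$. The entries are
independent copies of a fixed bounded variable of variance $\sigma^2$ which is
not constant modulo any prime, for example a fair bit. With probability tending
to one, for all permutations $P$, $Q$ at once and after any cancellation of
common factors, the entries of $L$, $D$, $U$ have at least
$\frac{n^3}{6}\log_2(\sigma^2n/e^{11/6})-o(n^3)$ binary digits. The
decomposition in minors attains this bound. If the pivots are blocks of a fixed
order $m$ dividing $n$, and $L$, $U$ are block triangular integer matrices,
then the least size is $m$ times smaller, up to $o(n^3)$.
\end{abstract}

\section{Introduction}

An exact triangular decomposition of an integer matrix is usually much longer
than the matrix itself.

Malaschonok and Scherbinin \cite{MS}, continuing \cite{M13}, write any matrix
over a commutative domain as $A=PLDUQ$. Here $P$ and $Q$ are permutation
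matrices, $D$ is diagonal, and the triangular factors are built from minors of
$A$, as in the elimination of Bareiss \cite{Ba}. The number of ring operations
is of the order of one matrix product. But even for a matrix of zeros and ones,
Hadamard's inequality bounds the output only by $\frac16n^3\log_2n+O(n^3)$ bits.

For a nonsingular matrix there are exactly two ways to look for a shorter
decomposition of this form. One can take other permutations. One can also move
a factor from a row of $U$ or from a column of $L$ into $D$. For instance, in
the example of \cite{MS} the upper triangular factor has the row
$(0,0,0,0,40,40)$.

Both ways are discussed by Middeke, Jeffrey and Koutschan \cite{MJK}. They
quote experiments in favour of small pivots. For one fixed order of pivots, in
a model with entries equidistributed modulo every integer, they estimate that
the rows of $U$ have about $0.9n$ common prime factors in total.

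For bounded entries, a single step of an order fixed in advance is well
understood. Tao and Vu \cite{TV06} found the magnitude of the determinant of a
random sign matrix. Nguyen and Wood \cite{NW} found the limiting law of the
cokernel of a random rectangular matrix, and so of the greatest common divisor
of its maximal minors. The probability that no permutation is needed is studied
in \cite{OUW}.

These results do not cover a pivoting strategy which inspects the matrix. There
are $(n!)^2$ orders, while two rows coincide with a probability as large as
$2^{-O(n)}$. So such estimates cannot be summed over the orders. In fact a
suitable order can cancel a whole row of $U$ down to zeros and ones
(Example~\ref{ex_row}).

In this paper we prove that, for a random matrix with a fixed bounded law of
entries which is not constant modulo any prime, the two ways together save only
$o(n^3)$ bits. We find the terms of orders $n^3\log n$ and $n^3$ of the least
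size. We know of no earlier lower bound of this order for bounded entries that
holds for all pivots. We also show that pivot blocks of a fixed order $m$, with
integer factors $L$ and $U$, save a factor of $m$ and asymptotically no more.

The main tool is deterministic (Lemma~\ref{l_lattice}). A lattice of large
index which contains a full set of independent vectors with bounded entries is
unlikely to contain a random vector. So the nonsingularity of the current block
is enough to control the next step of elimination, however this block was
chosen.

Several ideas are borrowed. The use of Fourier analysis and of maximal
independent sets in Section~\ref{s_conc} comes from Hal\'asz \cite{Ha} and Tao
and Vu \cite{TV09}. Nguyen and Wood \cite{NW} follow the primes which divide a
determinant, and lift structured kernel vectors from large prime moduli to the
integers. Lemma~\ref{l_minors} follows the method of distances of \cite{TV06}.
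The block construction is an integer analogue of the elimination by minimal
kernel bases of Jeannerod and Villard \cite{JV}.

\section{Preliminary. Minors and Random Matrices}

Logarithms are binary. We write $t^+=\max(t,0)$ and $\log^+t=(\log t)^+$. The
norm $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a
matrix.

For a square matrix $A$, let $A_k$ be its leading $k\times k$ block,
$\al_k=\det A_k$ and $\al_0=1$. Let $\al^k_{i,j}$ be the determinant of
$A_{k-1}$ bordered by row $i$ and column $j$.

\begin{theorem}[Decomposition in minors, see \cite{M13,MS}]
\label{t_minors}
If $\al_1,\ldots,\al_n$ are nonzero, then $A=LDU$, where $L$ is lower
triangular, $U$ is upper triangular, and
\begin{equation}
\label{eq_minors}
L_{ik}=\al^k_{i,k}\ \ (i\ge k),\qquad
D=\diag\big((\al_{k-1}\al_k)^{-1}\big),\qquad
U_{kj}=\al^k_{k,j}\ \ (j\ge k).
\end{equation}
\end{theorem}

\begin{definition}[Size of a decomposition]
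A {\bf triangular decomposition} of a nonsingular matrix $A$ is an equality
\begin{equation}
\label{eq_dec}
A=PLDUQ
\end{equation}
with permutation matrices $P$, $Q$ and rational matrices $L$, $D$, $U$ which
are lower triangular, diagonal and upper triangular. Put $\len(0)=0$ and
$\len(u/v)=\log|uv|$ for coprime nonzero integers $u$, $v$. The {\bf size} of a
decomposition is the sum of $\len$ over the entries of $L$, $D$ and $U$.
\end{definition}

The size differs by $O(n^2)$ from the number of binary digits in all reduced
numerators and denominators. The decompositions of \cite{MS} satisfy additional
conditions, so our lower bounds apply to them.

We call a pair $P$, $Q$ {\it admissible} if all leading minors of $P^TAQ^T$ are
nonzero. In \eqref{eq_dec} the pair is always admissible. By the uniqueness of
the LU decomposition, the columns of $L$ and the rows of $U$ are nonzero
rational multiples of those in \eqref{eq_minors}, taken for $P^TAQ^T$.

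We fix an integer random variable $\xi$ with the following property.

\begin{property}[of the entries]
\label{prop_xi}
There is an integer $M$ with $|\xi|\le M$, and there is no prime modulo which
$\xi$ is constant.
\end{property}

The variance of $\xi$ is $\sigma^2>0$. A {\it random} vector or matrix has
independent entries distributed as $\xi$. An integer vector or matrix is
{\it small} if its entries have absolute value at most $M$. All constants may
depend on $\xi$ and on the block order $m$, and $n$ is sufficiently large. In
particular, all minors of a small $n\times n$ matrix have absolute value at
most $(M\sqrt n)^n\le n^n$.

We shall use three known facts.

\smallskip\noindent
(F1) A random $k\times k$ matrix is singular with probability $O(2^{-ck})$ for
some $c>0$ (Bourgain, Vu and Wood \cite{BVW}).

\smallskip\noindent
(F2) There is $c>0$ such that for a random vector $a$, a fixed real matrix
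$\Pi$ with $\|\Pi\|\le1$ and Frobenius norm $\|\Pi\|_F$, and $t>0$,
$$
\Pr\big(\big|\,\|\Pi(a-\EE a)\|-\sigma\|\Pi\|_F\big|>t\big)\le2e^{-ct^2}
$$
(Rudelson and Vershynin \cite[Theorem 2.1]{RV}).

\smallskip\noindent
(F3) If $C$ is an integer $k\times(k-m)$ matrix of rank $k-m$, then $C^Tx=0$
has $m$ linearly independent integer solutions, the product of whose maximum
norms is at most $\sqrt{\det C^TC}$ (Bombieri and Vaaler \cite{BV}).

\begin{lemma}[Rare events]
\label{l_count}
Suppose that a random experiment has at most $n$ stages, and that each stage is
bad with probability at most $2^{-s}$, $s>0$, whatever the outcome of the
earlier stages. Then, except with probability $n^{-4n}$, at most
$5n\log n/s$ stages are bad.
\end{lemma}

\begin{proof}
A given set of more than $5n\log n/s$ stages is entirely bad with probability
at most $n^{-5n}$. There are at most $2^n$ such sets. \qed
\end{proof}

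\section{Bounds for the Size of Decomposition}

We denote
$$
\ell_k=\log\big(\sigma^k\sqrt{k!}\,\big),\qquad
\Theta_n=\frac{n^3}{6}\log\frac{\sigma^2n}{e^{11/6}}.
$$
By Stirling's formula, $\ell_k=\frac k2\log(\sigma^2k/e)+O(\log n)$ for
$1\le k\le n$. Since $\int_0^1t(1-t)\ln t\,dt=-5/36$, for fixed $m$ we have
\begin{equation}
\label{eq_sum}
2\sum_{k\le n,\ m\mid k}(n-k)\ell_k=\Theta_n/m+O(n^2\log n).
\end{equation}

\begin{theorem}[Least size of a triangular decomposition]
\label{t_main}
Let $\xi$ have Property~\ref{prop_xi}. There is $c>0$ such that for all large
$n$, with probability at least $1-n^{-n}$, a random $n\times n$ matrix $A$
either is singular or has both of the following properties.

\noindent
{\rm(a)} Every triangular decomposition of $A$ has size at least
$\Theta_n-n^32^{-c\sqrt{\log n}}$.

\noindent
{\rm(b)} For every admissible pair $P$, $Q$, the decomposition in minors has
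size at most $\Theta_n+O(n^{35/12})$.
\end{theorem}

By (F1), the singular case has exponentially small probability.

\begin{corollary}[Worst case]
Fix $M\ge1$. The maximum, over nonsingular integer $n\times n$ matrices with
entries in $[-M,M]$, of the least size of a triangular decomposition is
$\frac16n^3\log n+O(n^3)$. An algorithm which prints the entries of such a
decomposition in binary makes $\Omega(n^3\log n)$ bit operations on almost all
matrices of zeros and ones.
\end{corollary}

\begin{proof}
For the lower bounds take a fair bit as $\xi$. For the upper bound use
\eqref{eq_minors}. The factors $L$ and $U$ contain $2(n-k+1)$ minors of order
$k$, each of length at most $k\log(M\sqrt n)$, and $D$ contributes
$O(n^2\log n)$. \qed
\end{proof}

\begin{corollary}[Bruhat decomposition]
Let $\xi$ have Property~\ref{prop_xi}. With probability $1-o(1)$, every
decomposition $A=\cL\cD\cU$ over $\QQ$ of a random matrix, where $\cL$ is lower
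triangular, $\cU$ is upper triangular and $\cD$ has one nonzero entry in each
row and column, has size at least $\Theta_n-o(n^3)$.
\end{corollary}

\begin{proof}
Let $k=\lceil\sqrt n\,\rceil$. By (F1) we may assume that $\al_j\ne0$ for all
$j\ge k$. The corresponding leading minors of $\cD$ are then nonzero. So
$\cD=\diag(\cD_1,\cD_2)$, where $\cD_1$ has order $k$ and $\cD_2$ is diagonal.
The product of the trailing blocks of order $n-k$ of $\cL$, $\cD$, $\cU$ is the
Schur complement of $A_k$.

Permute the first $k$ rows so that all leading minors become nonzero. The Schur
complement does not change. In \eqref{eq_minors}, replace the three trailing
blocks by those of $\cL$, $\cD$, $\cU$. We get a triangular decomposition in
which the entries outside these blocks have total length $O(n^2\log n)$. Now
apply Theorem~\ref{t_main}(a). \qed
\end{proof}

Let $m$ divide $n$, and split all matrices into $m\times m$ blocks. We call
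\eqref{eq_dec} an {\it $m$-block decomposition} if $L$ and $U$ are lower and
upper block triangular {\it integer} matrices and $D$ is a rational block
diagonal matrix.

\begin{theorem}[Least size of a block decomposition]
\label{t_block}
Let $\xi$ have Property~\ref{prop_xi} and let $m$ be fixed. There is $c>0$ such
that for all large multiples $n$ of $m$, with probability at least $1-n^{-n}$,
either a random $n\times n$ matrix is singular or the least size of its
$m$-block decompositions is $\Theta_n/m+O(n^32^{-c\sqrt{\log n}})$.
\end{theorem}

Both theorems are proved in Section~\ref{s_perm}.

\section{Random Vector Added to a Fixed Block}
\label{s_conc}

In this section $k\le n$, and $a\in\ZZ^k$ is a random vector. All other objects
are fixed.

\subsection{The vector is close to a hyperplane}

\begin{lemma}[Lifting of a real kernel vector]
\label{l_real}
There is a constant $C_0\ge1$ with the following property. Let $s\ge1$ and
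$\tau=n^{-C_0s}$, and let $Z$ be a small matrix with $k$ columns and at most
$n$ rows. Suppose that a unit vector $v\in\RR^k$ satisfies $\|Zv\|\le\tau$ and
$\Pr(|v\cdot a|\le\tau)>2^{-s}$. Then $Zz=0$ for an integer vector $z$ with
$0<\|z\|\le1/\tau$.
\end{lemma}

\begin{proof}
Choose a maximal set $I$ of coordinates such that
$|\sum_{i\in I}b_iv_i|>2\tau$ for all nonzero integer tuples $(b_i)$ with
$|b_i|\le2M$. It is not empty, because some $|v_i|\ge n^{-1/2}>2\tau$. When the
coordinates of $a$ outside $I$ are given, at most one value of the remaining
part gives $|v\cdot a|\le\tau$. So $(\max_t\Pr(\xi=t))^{|I|}>2^{-s}$, and
$|I|=O(s)$.

By maximality, for each $j\notin I$ there are integers of absolute value at
most $2M$ with $|b_jv_j+\sum_{i\in I}b_iv_i|\le2\tau$ and $b_j\ne0$. Put
$F=(2M)!$ and multiply this inequality by $F/|b_j|$. We obtain an integer
$k\times|I|$ matrix $\Phi$ with entries $O(1)$, whose rows in $I$ form $F$
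times the identity, such that
$$
\|Fv-\Phi v_I\|\le2F\tau\sqrt n .
$$
Here $v_I$ is the restriction of $v$ to $I$. Since $\|\Phi\|=O(n)$, it follows
that $\|v_I\|=\Omega(1/n)$. Also $\|Z\Phi v_I\|=O(n^{3/2}\tau)$.

Thus one of the $|I|$ singular values of $Z\Phi$ is $O(n^{5/2}\tau)$, and all
of them are $O(n^2)$. The integer $\det((Z\Phi)^TZ\Phi)$ is at most
$n^{O(s)}\tau^2$, with a constant independent of $C_0$. For large $C_0$ it must
be zero. By Cramer's rule, $Z\Phi$ has a nonzero integer kernel vector $z'$ of
norm at most $n^{O(s)}$. The matrix $\Phi$ is injective, so $z=\Phi z'$ is the
required vector if $C_0$ is large. \qed
\end{proof}

\subsection{The vector lies in a lattice}

Let $\gamma_1,\ldots,\gamma_k$ be elements of a finite abelian group $G$. We
call a set $I$ of indices {\it $h$-independent} if
$\sum_{i\in I}b_i\gamma_i\ne0$ for all nonzero integer tuples $(b_i)$ with
$|b_i|\le h$. The next lemma is standard (compare \cite{Ha,TV09}).

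\begin{lemma}[Independent sets]
\label{l_fourier}
There is a constant $\kappa>0$ with the following property. If there are
$h\ge1$ disjoint $h$-independent sets of $r$ indices each, then
$\Pr(\sum_ia_i\gamma_i=\gamma)\le(h+1)^{-\kappa r}$ for every $\gamma\in G$.
\end{lemma}

\begin{proof}
Let $\varphi(t)=\EE e^{2\pi it\xi}$. By Property~\ref{prop_xi},
$|\varphi(t)|<1$ for $t\notin\ZZ$. The ratio
$(1-|\varphi(t)|)/(1-\cos2\pi t)$ tends to $\sigma^2$ as $t\to0$. So there is
$\mu\in(0,1/2]$ such that, for all $t$,
$$
|\varphi(t)|\le\psi(t)=1-\mu+\mu\cos2\pi t\le1 .
$$
The function $\psi^h$ is the characteristic function of an integer variable
$\eta$ with $|\eta|\le h$. The number $\Pr(\eta=0)=\int_0^1\psi(t)^h\,dt$ is at
most $1-\mu$. It is also $O(h^{-1/2})$, since $\psi(t)\le e^{-8\mu t^2}$ for
$|t|\le1/2$. Hence it is at most $(h+1)^{-\kappa}$ for a suitable $\kappa$.

Let $I_1,\ldots,I_h$ be the given sets, and let $\EE_\chi$ be the average over
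the homomorphisms $\chi:G\to\RR/\ZZ$. By Fourier inversion and H\"older's
inequality, the probability in question is at most
$$
\EE_\chi\prod_{j=1}^h\prod_{i\in I_j}\psi(\chi(\gamma_i))
\le\prod_{j=1}^h\Big(\EE_\chi\prod_{i\in I_j}\psi(\chi(\gamma_i))^h\Big)^{1/h}.
$$
The average in parentheses equals $\Pr(\sum_{i\in I_j}\eta_i\gamma_i=0)$, where
the $\eta_i$ are independent copies of $\eta$. By $h$-independence this is
$\Pr(\eta=0)^r$. \qed
\end{proof}

\begin{lemma}[Index of a likely lattice]
\label{l_lattice}
There is a constant $C_1\ge1$ with the following property. Let
$\log n\le s\le2^{\sqrt{\log n}}$. Suppose that a lattice
$\Lambda\subseteq\ZZ^k$ contains $k$ linearly independent small vectors, and
that some coset of $\Lambda$ contains $a$ with probability greater than
$2^{-s}$. Then
$$
\log[\ZZ^k:\Lambda]\le C_1s\sqrt{\log n}.
$$
\end{lemma}

\begin{proof}
Let $G=\ZZ^k/\Lambda$, and let $\gamma_i$ be the image of the $i$-th unit
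vector. Put $h=\lceil2^{\sqrt{\log n}}\rceil$ and
$r=\lceil s/(\kappa\sqrt{\log n})\rceil$.

{\it Choice of generators.} Take a maximal family of disjoint $h$-independent
sets of $r$ indices, and let $E$ be its union. By Lemma~\ref{l_fourier} the
family has fewer than $h$ members, so $|E|<hr$. Let $I_1$ be a maximal
$1$-independent subset of the complement of $E$, and $I_2$ a maximal
$1$-independent subset of $E$. The same lemma gives
$|I_1|,|I_2|\le s/\kappa$. Put $I=I_1\cup I_2$.

By maximality, each $\gamma_j$ is a combination of the $\gamma_i$ with
coefficients $0,\pm1$, where $i$ runs over $I_1$ if $j\notin E$ and over $I_2$
if $j\in E$. These combinations define a linear map $\Phi:\ZZ^k\to\ZZ^I$ which
is the identity on $\ZZ^I$ and satisfies $v-\Phi v\in\Lambda$ for all $v$.
Therefore $G\cong\ZZ^I/\Lambda'$, where $\Lambda'=\Lambda\cap\ZZ^I$.

{\it Relations of the first kind.} Let $I_0$ be a maximal $h$-independent
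subset of $I_1$. It is disjoint from $E$, so $|I_0|<r$. For each
$j\in I_1\setminus I_0$, the lattice $\Lambda'$ contains a vector supported on
$I_0\cup\{j\}$, with nonzero $j$-th coordinate and with all coordinates bounded
by $h$. These $|I_1|-|I_0|$ vectors are linearly independent.

{\it Relations of the second kind.} The images under $\Phi$ of the $k$ given
small vectors lie in $\Lambda'$ and span $\QQ^I$. Their coordinates in $I_1$
are bounded by $Mn$, and their coordinates in $I_2$ by $M|E|\le Mhr$.

Complete the relations of the first kind to a basis of $\QQ^I$ by relations of
the second kind. The determinant of this basis is a nonzero multiple of $|G|$.
In a nonzero term of its expansion, the relations of the first kind occupy all
but $|I_0|$ coordinates of $I_1$. So
$$
|G|\le|I|!\;h^{|I_1|}\,(Mn)^r\,(Mhr)^{|I_2|}.
$$
The logarithm of each of the four factors is $O(s\sqrt{\log n})$. \qed
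\end{proof}

\subsection{The vector gives a large common divisor}

For the rest of the paper we put
$$
w=2^{\sqrt{\log n}/(50C_1)} .
$$
This number grows faster than any power of $\log n$, and $w=n^{o(1)}$.

\begin{lemma}[Common divisors]
\label{l_gcd}
Let $1\le N\le n^n$, and let $f:\ZZ^k\to\ZZ/N\ZZ$ be a surjective homomorphism.
Let $\mathcal E$ be the event $\gcd(f(a),N)>2^{n/w^2}$.

\noindent
{\rm(a)} If $f$ vanishes on $k$ linearly independent small vectors, then
$\Pr(\mathcal E)\le2^{-w^2/2}$.

\noindent
{\rm(b)} If $f$ vanishes on $k-1$ linearly independent small vectors with
rational span $V$, then $\Pr(\mathcal E\text{ and }a\notin V)\le2^{-w^2/2}$.
\end{lemma}

\begin{proof}
Put $s=w^2$ and $Y=2^{C_1s\sqrt{\log n}}$. For a divisor $g>Y$ of $N$, the
lattice $\Lambda_g=\{v: g\mid f(v)\}$ has index $g$. If it contains $k$
independent small vectors, then $\Pr(a\in\Lambda_g)\le2^{-s}$ by
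Lemma~\ref{l_lattice}. Otherwise we are in case (b), and $a\in\Lambda_g$
implies $a\in V$. So it is enough to find a family $\cF$ of at most $2^{s/2}$
divisors $g>Y$ of $N$ such that every divisor of $N$ greater than $2^{n/s}$ is
a multiple of a member of $\cF$.

The number $N$ has at most $n\log n$ prime divisors. Split those which exceed
$\sqrt n$ into at most $2n\log n/s^4$ groups of at most $\lceil s^4\rceil$
primes. Let $t=\lceil3C_1s/\sqrt{\log n}\,\rceil$, so that $n^{t/2}>Y$. We put
into $\cF$ all products of $t$ distinct primes from one group. For each prime
we also put in its least power greater than $Y$, if this power divides $N$.
Then
$$
|\cF|\le2^{(4+o(1))\,t\log s}=2^{(12/25+o(1))s}\le2^{s/2}.
$$
Suppose that a divisor $g$ of $N$ is not a multiple of a member of $\cF$. Then
it has at most $\sqrt n+2tn\log n/s^4$ distinct prime divisors, and each prime
power dividing it is at most $Y$. So $\log g=O(n\log n/s^2)<n/s$. \qed
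\end{proof}

\section{Decomposition with a Fixed Order of Pivots}
\label{s_fixed}

Now $A$ is a random $n\times n$ matrix. We say that a statement holds
{\it with overwhelming probability} if it fails with probability $O(n^{-3n})$.

Let $B_k$ be the leading $k\times(k-1)$ block of $A$. Let $\br_k$ be the last
row of $B_k$ and $\bc_k$ the last column of $A_k$. We uncover the matrix in the
order $\bc_1,\br_2,\bc_2,\br_3,\ldots$, one stage for each block $A_k$. An
event whose description needs a nonsingular block is understood not to occur
when that block is singular. Thus we never condition on the nonsingularity of
later blocks.

If $\al_{k-1}\ne0$, we define the integer vector of cofactors
\begin{equation}
\label{eq_cof}
y_k=\al_{k-1}\,(-\br_kA_{k-1}^{-1},\,1),\qquad y_k\cdot v=\det(B_k\,|\,v).
\end{equation}
Let $g_k$ be the greatest common divisor of its entries, and $x_k=y_k/g_k$. In
particular $g_1=1$. Every integer solution of $B_k^Tz=0$ is an integer multiple
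of $x_k$. If $a^k_j$ denotes the first $k$ entries of column $j$ of $A$, then
\begin{equation}
\label{eq_row}
\al^k_{k,j}=g_k\,(x_k\cdot a^k_j),\qquad j\ge k.
\end{equation}

\subsection{The leading minors are long}

\begin{lemma}[All minors]
\label{l_minors}
With overwhelming probability, for all $k$, every nonsingular $k\times k$
submatrix $Z$ of $A$ satisfies
$$
\ell_k-O(n^{11/12})-2n^{2/3}\log^+\|Z^{-1}\|\ \le\ \log|\det Z|\ \le\
\ell_k+O(n^{11/12}).
$$
\end{lemma}

\begin{proof}
Fix the rows and columns of $Z$. Let $\bar\xi=\EE\xi$, let $\one$ be the column
of ones, and let
$$
\widehat Z=\begin{pmatrix}1&-\bar\xi\one^T\\ \one&\ Z-\bar\xi\one\one^T\end{pmatrix}
=\begin{pmatrix}1&0\\ \one&I\end{pmatrix}
\begin{pmatrix}1&0\\ 0&Z\end{pmatrix}
\begin{pmatrix}1&-\bar\xi\one^T\\ 0&I\end{pmatrix}.
$$
Then $\det\widehat Z=\det Z$. If $Z$ is nonsingular, then
$\|\widehat Z^{-1}\|=O(n)\max(1,\|Z^{-1}\|)$.

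Number the columns of $\widehat Z$ from $0$ to $k$. Let $\delta_j$ be the
distance from column $j$ to the span of the earlier columns, and $d_j$ the
codimension of this span. We have
$|\det Z|=\sqrt{k+1}\,\delta_1\cdots\delta_k$. Apply (F2) to the matrix $\Pi$
obtained by deleting the first column from the orthogonal projector onto the
complement of the span. Here $d_j-1\le\|\Pi\|_F^2\le d_j$, and the constant top
entry of column $j$ changes the distance by at most $M$. So, given the earlier
columns, the inequality
\begin{equation}
\label{eq_dist}
|\delta_j-\sigma\sqrt{d_j}|\le n^{1/4}
\end{equation}
fails with probability $2^{-\Omega(\sqrt n)}$. By Lemma~\ref{l_count}, except
with probability $4^nn^{-4n}$, it fails for at most $n^{2/3}$ indices in each
square submatrix.

For nonsingular $Z$ we have $d_j=k+1-j$, so
$\sum_j\log(\sigma\sqrt{d_j})=\ell_k$. If \eqref{eq_dist} holds and
$d_j\ge n^{2/3}$, then $\log\delta_j=\log(\sigma\sqrt{d_j})+O(n^{-1/12})$.
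There are at most $2n^{2/3}$ other indices. For them we use
$1/\|\widehat Z^{-1}\|\le\delta_j=O(\sqrt n)$. \qed
\end{proof}

\begin{lemma}[One step]
\label{l_step}
Let $k\ge2$, $s\ge1$ and $\tau=n^{-C_0s}$. Suppose that $\al_{k-1}\ne0$.

\noindent
{\rm(a)} Given $A_{k-1}$, the probability that
$\|y_k\|<\tau|\al_{k-1}|\,\|A_{k-1}^{-1}\|$ is at most $2^{-s}$.

\noindent
{\rm(b)} Given $B_k$ with $\|x_k\|>1/\tau$, a random vector $a$ satisfies
$|x_k\cdot a|\le\tau\|x_k\|$ with probability at most $2^{-s}$.
\end{lemma}

\begin{proof}
(a) Let $\varepsilon=1/\|A_{k-1}^{-1}\|$, and take a unit vector $v$ with
$\|A_{k-1}v\|=\varepsilon$. Then
$|\br_k\cdot v|\le\varepsilon\|\br_kA_{k-1}^{-1}\|$. By \eqref{eq_cof},
$$
\|y_k\|\ge|\al_{k-1}|\,\|A_{k-1}^{-1}\|\max(\varepsilon,|\br_k\cdot v|).
$$
So the event requires $\varepsilon<\tau$ and $|\br_k\cdot v|<\tau$. Apply
Lemma~\ref{l_real} to $Z=A_{k-1}$, which has no nonzero kernel vector.

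(b) Apply Lemma~\ref{l_real} to $Z=B_k^T$ and $v=x_k/\|x_k\|$. \qed
\end{proof}

\begin{proposition}
\label{p_long}
With overwhelming probability, if all $\al_k$ are nonzero, then
$\sum_k(\ell_k-\log|\al_k|)^+=O(n^{23/12})$.
\end{proposition}

\begin{proof}
For $2\le k\le n$ put
$$
\lambda_k=\log\big(|\al_{k-1}|\,\|A_{k-1}^{-1}\|/|\al_k|\big).
$$
The entries of $\al_{k-1}A_{k-1}^{-1}$ are minors up to sign, so
$\lambda_k\le2n\log n$.

Suppose that $\lambda_k>2C_0s\log n$. Then either the event of
Lemma~\ref{l_step}(a) occurs, or $|\al_k|<\tau\|y_k\|$. In the second case
$1\le|x_k\cdot\bc_k|<\tau\|x_k\|$, which is an event of
Lemma~\ref{l_step}(b). Apply Lemma~\ref{l_count} to both kinds of events, for
each $s=1,\ldots,n$. With overwhelming probability, for each of these $s$, at
most $10n\log n/s$ indices satisfy $\lambda_k>2C_0s\log n$. Hence
$$
\sum_{k=2}^n\lambda_k\le2C_0\log n\,\Big(n+\sum_{s=1}^n\frac{10n\log n}{s}\Big)
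=O(n\log^3n).
$$
The minors in this sum telescope:
$$
\sum_{k=1}^{n-1}\log\|A_k^{-1}\|=\sum_{k=2}^n\lambda_k+\log|\al_n/\al_1|.
$$
Since $1/(Mn)\le\|A_k^{-1}\|\le n^{2n}$, we get
$\sum_{k\le n}\log^+\|A_k^{-1}\|=O(n\log^3n)$. It remains to sum the lower
bound of Lemma~\ref{l_minors} over $Z=A_1,\ldots,A_n$. \qed
\end{proof}

\subsection{The common factors are short}

\begin{proposition}
\label{p_short}
With overwhelming probability, if all $\al_k$ are nonzero, then
$\sum_k\log g_k=O(n^2\log^2n/w)$.
\end{proposition}

\begin{proof}
By the Smith normal form, the quotients by the row lattice and by the column
lattice of an integer matrix have isomorphic torsion subgroups. We denote this
group by $G_k$ for $A_k$ and by $T_k$ for $B_k$. Their orders are $|\al_k|$ and
$g_k$. We write $\ex G$ for the exponent of a group $G$. We shall bound the
exponent of $T_k$ and then the number of its generators.

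{\it Adding a column.} In the quotient of $\ZZ^k$ by the columns of $B_k$, the
subgroup $T_k$ is the kernel of the surjection $v\mapsto x_k\cdot v$ onto
$\ZZ$. The number $|x_k\cdot\bc_k|=|\al_k|/g_k$ is nonzero. So $T_k$ embeds in
$G_k$, with a cyclic quotient of order $|\al_k|/g_k$. Thus $\ex G_k$ is a
common multiple of $\ex T_k$ and $|\al_k|/g_k$, and
\begin{equation}
\label{eq_col}
\ex G_k\ge\frac{|\al_k|}{g_k}\cdot\frac{\ex T_k}{q_k},\qquad
q_k=\gcd(x_k\cdot\bc_k,\ \ex T_k).
\end{equation}

{\it Adding a row.} Regard $G_k$ as the quotient of $\ZZ^k$ by the rows of
$A_k$. Then $T_{k+1}$ is the quotient of $G_k$ by the image of $\br_{k+1}$.
Choose, depending only on $A_k$, a surjection $f_k:\ZZ^k\to\ZZ/(\ex G_k)\ZZ$
which vanishes on the rows of $A_k$. The order of $\br_{k+1}$ in $G_k$ is at
least the order of $f_k(\br_{k+1})$. So
\begin{equation}
\label{eq_addrow}
g_{k+1}\le|\al_k|\,q'_k/\ex G_k,\qquad q'_k=\gcd(f_k(\br_{k+1}),\ \ex G_k).
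\end{equation}

{\it Exponents.} From \eqref{eq_col} and \eqref{eq_addrow} we obtain
$\ex T_k\le q_kq'_k\,g_k/g_{k+1}$. Lemma~\ref{l_gcd}(b) applies to $q_k$ when
$B_k$ is given, and Lemma~\ref{l_gcd}(a) applies to $q'_k$ when $A_k$ is given.
By Lemma~\ref{l_count}, with overwhelming probability at most $20n\log n/w^2$
of these numbers exceed $2^{n/w^2}$. None of them exceeds $n^n$. As $g_1=1$ and
$g_n\ge1$, we have
\begin{equation}
\label{eq_exp}
\sum_{k<n}\log\ex T_k\le\sum_{k<n}\log(q_kq'_k)=O(n^2\log^2n/w^2).
\end{equation}

{\it Generators.} Let $\nu_k$ be the maximum over primes $p$ of the corank of
$A_k$ modulo $p$. The group $G_k$, and hence its subgroup $T_k$, is generated
by $\nu_k$ elements. Put $d=\lceil2w/\kappa\rceil$. Call the passage from $A_k$
to $A_{k+1}$ bad if, modulo some prime for which $A_k$ has corank at least $d$,
either $\br_{k+1}$ lies in the row space of $A_k$ or $a^k_{k+1}$ lies in its
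column space.

Such primes divide $\al_k$, so there are at most $n\log n$ of them. In the
quotient by either space, the images of some $d$ unit vectors are linearly
independent, and hence $1$-independent. By Lemma~\ref{l_fourier}, given $A_k$,
the passage is bad with probability at most
$2n\log n\cdot2^{-\kappa d}\le2^{-w}$. So, with overwhelming probability, at
most $5n\log n/w$ passages are bad.

In any passage a corank grows by at most one. If the new row and the new column
both lie outside the respective spaces, the rank grows by two and the corank
falls by one. Therefore the number $(\nu_k-d)^+$, which starts at zero, can
grow only in a bad passage, and only by one. If it is positive, it falls in
every passage that is not bad. Hence $\nu_k>d$ for at most $10n\log n/w$
indices $k<n$.

For these indices and for $k=n$ we use $g_k\le n^n$. For the other indices we
use $g_k\le(\ex T_k)^d$ and \eqref{eq_exp}. \qed
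\end{proof}

\subsection{The rows of the upper triangular factor}

Put $\Delta=n/\sqrt w$. We call an index $k$ {\it regular} if
$$
\Delta\le k\le n-\Delta,\qquad\log|\al_k|\ge\ell_k-\Delta,\qquad
\log g_k\le\Delta .
$$
Since $\ell_k\ge5\Delta$ for $k\ge\Delta$, a regular index satisfies
\begin{equation}
\label{eq_reg}
Mn\|x_k\|\ge|\al_k|/g_k\ge2^{3\Delta}.
\end{equation}
Split the minors $\al^k_{k,k+1},\ldots,\al^k_{k,n}$ into disjoint consecutive
pairs, leaving out the last one if necessary. We call a pair $(u,u')$
{\it good} if
$$
|u|,|u'|\ge2^{\ell_k-2\Delta}\qquad\text{and}\qquad\gcd(u,u')\le2^{2\Delta}.
$$

\begin{proposition}
\label{p_rows}
With overwhelming probability, if all $\al_k$ are nonzero, then all but
$O(\Delta\log^2n)$ indices are regular, and for each regular index all but
$15n\log n/w^2$ pairs are good.
\end{proposition}

\begin{proof}
The first statement follows from Propositions~\ref{p_long} and \ref{p_short},
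because both sums there are $O(\Delta^2\log^2n)$.

For the second, let $s=w^2$ and $\tau=n^{-C_0s}$. Fix $k$ and a block $B_k$
with $\al_{k-1}\ne0$ and $\|x_k\|>1/\tau$. By \eqref{eq_reg} this covers all
regular indices. The numbers $x_k\cdot a^k_j$, $j>k$, are now independent.
Consider, for two of them, the conditions
\begin{equation}
\label{eq_pair}
|z|,|z'|>\tau\|x_k\|,\qquad\gcd(z,z')\le2^{n/w^2}.
\end{equation}
We use Lemma~\ref{l_step}(b) for the first condition. For the second we fix
$z\ne0$ and use Lemma~\ref{l_gcd}(b) with $N=|z|$ and
$f(v)=x_k\cdot v\bmod N$. So \eqref{eq_pair} fails with probability at most
$2\cdot2^{-w^2}+2^{-w^2/2}\le2^{-w^2/3}$. By Lemma~\ref{l_count}, with
overwhelming probability it fails for at most $15n\log n/w^2$ pairs, for every
such $k$.

Let $k$ be regular and let \eqref{eq_pair} hold. By \eqref{eq_row} and
\eqref{eq_reg}, the minors $g_kz$ and $g_kz'$ have absolute value at least
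$\tau|\al_k|/(Mn)\ge2^{\ell_k-2\Delta}$. Their greatest common divisor is at
most $2^{\Delta+n/w^2}$. So the pair is good. \qed
\end{proof}

\section{Decomposition with Arbitrary Permutation Matrices}
\label{s_perm}

The $2(n!)^2$ matrices $P^TAQ^T$ and $QA^TP$ have the same law as $A$. So a
statement which holds with overwhelming probability holds for all of them at
once, except with probability $O((n!)^2n^{-3n})=o(n^{-n})$. We assume that $A$
is nonsingular and that Lemma~\ref{l_minors} and Proposition~\ref{p_rows} hold
for all these matrices. When $P$ and $Q$ have been chosen, we write $A$ for
$P^TAQ^T$.

\subsection{Matrix $D$ is diagonal}

\begin{proof}[of Theorem~\ref{t_main}]
{\it Upper bound.} The factors $L$ and $U$ in \eqref{eq_minors} contain
$2(n-k+1)$ minors of order $k$. By Lemma~\ref{l_minors}, each has length at
most $\ell_k+O(n^{11/12})$. This is also true for a zero minor, because
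$\ell_k$ is bounded below. The matrix $D$ contributes $O(n^2\log n)$. Now (b)
follows from \eqref{eq_sum}.

{\it Lower bound.} In any triangular decomposition, row $k$ of $U$ is
$(\theta\al^k_{k,j})_{j\ge k}$ for some nonzero rational $\theta$. The length
of a quotient of two rational numbers is at most the sum of their lengths. So
for a good pair
$$
\len(\theta u)+\len(\theta u')\ge\len(u/u')=\log|uu'|-2\log\gcd(u,u')
\ge2(\ell_k-4\Delta).
$$
By Proposition~\ref{p_rows}, a row with a regular index $k$ therefore has total
length at least $(n-k)\ell_k-O(n\Delta)$. For each of the $O(\Delta\log^2n)$
other indices, $(n-k)\ell_k=O(n^2\log n)$. By \eqref{eq_sum}, the entries of
$U$ have total length at least $\Theta_n/2-O(n^2\Delta\log^3n)$.

The transposed matrix gives the same bound for $L$. Since
$\Delta=n2^{-\sqrt{\log n}/(100C_1)}$, we obtain (a) with $c=1/(200C_1)$. \qed
\end{proof}

\subsection{Matrix $D$ is block diagonal}

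Let $k$ be a multiple of $m$. We denote by $W_k$ the leading $k\times(k-m)$
block of $A$, and by $K_k\subseteq\RR^k$ the kernel of $W_k^T$. If
$\al_{k-m}\ne0$, then $K_k$ has dimension $m$. We need one more statement about
a fixed order.

\begin{lemma}[All vectors of the kernel]
\label{l_kernel}
Let $\tau=n^{-C_0w}$. With overwhelming probability, if all leading minors are
nonzero, then all but $O(\Delta\log^2n)$ multiples $k$ of $m$ have the
following property. For every $x\in K_k$, the inequality
$|x\cdot a^k_j|\ge\tau\|x\|/2$ holds for all but $5n\log n/w$ indices $j>k$.
\end{lemma}

\begin{proof}
Call a nonzero integer vector of norm at most $1/\tau$ {\it short}. We first
show that $K_k$ seldom contains a short vector.

Fix a nonsingular block $A_{k-m}$ with $\ex G_{k-m}\ge2^{\Delta}$, and let
$\Lambda$ be its row lattice. Let $\rho_1,\ldots,\rho_m$ be the last $m$ rows
of $W_k$. The last $m$ coordinates $z_1,\ldots,z_m$ of a short vector in $K_k$
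are not all zero, and $\sum_iz_i\rho_i\in\Lambda$. Fix these coordinates, an
index $i$ with $z_i\ne0$, and the rows other than $\rho_i$. Then $\rho_i$ is
confined to one coset of the lattice $\{v\in\ZZ^{k-m}: z_iv\in\Lambda\}$. This
lattice contains $\Lambda$, and its index is
$|z_iG_{k-m}|\ge2^\Delta\tau$. By Lemma~\ref{l_lattice} with $s=w^2$, the
coset has probability at most $2^{-w^2}$. There are $2^{O(w\log n)}$ choices of
$z_1,\ldots,z_m$. So $K_k$ contains a short vector with probability at most
$2^{-w^2/2}$.

If $k-m$ is regular, then $\ex G_{k-m}\ge2^\Delta$ by \eqref{eq_col} and
\eqref{eq_reg}. Apply Lemma~\ref{l_count} to the stages $A_m,A_{2m},\ldots$,
and use Proposition~\ref{p_rows}. With overwhelming probability, if all leading
minors are nonzero, only $O(\Delta\log^2n)$ of the spaces $K_k$ contain a short
vector.

Now fix a block $W_k$ of full rank for which $K_k$ has no short vector. Choose
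a $\tau/(2Mn)$-net on the unit sphere of $K_k$ with at most
$(6Mn/\tau)^m\le2^n$ points. Let $v$ be a point of the net. By
Lemma~\ref{l_real}, $\Pr(|v\cdot a^k_j|\le\tau)\le2^{-w}$ for each $j>k$. By
Lemma~\ref{l_count}, this happens for at most $5n\log n/w$ indices $j$. The
probability of an exception, summed over $k$ and $v$, is at most
$n2^nn^{-4n}$. Passing from a unit vector to the nearest point of the net
changes its product with $a^k_j$ by at most $\tau/2$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{t_block}]
We assume that Lemma~\ref{l_kernel} also holds for all $2(n!)^2$ matrices.

{\it Construction.} Take any admissible pair. For each multiple $k$ of $m$,
choose an integer basis $x^{(1)},\ldots,x^{(m)}$ of $K_k$ by (F3). For $k=m$
take the unit vectors. By the Cauchy--Binet formula, $\det W_k^TW_k$ is a sum
of at most $n^m$ squares of minors of order $k-m$. So Lemma~\ref{l_minors}
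gives
$$
\sum_{i=1}^m\log\|x^{(i)}\|\le\ell_k+O(n^{11/12}).
$$
Pad these vectors with zeros and take them as rows $k-m+1,\ldots,k$ of a matrix
$X$. It is block lower triangular. It is nonsingular, because a vector of $K_k$
is determined by its last $m$ coordinates. The integer matrix $U=XA$ is block
upper triangular.

In the same way, $A^T$ gives a nonsingular block upper triangular matrix $Y$
such that $L=AY$ is block lower triangular. The matrix $XAY=XL=UY$ is block
diagonal, and
$$
A=LDU,\qquad D=(XAY)^{-1}.
$$
The block row of $U$ which ends at row $k$ has total length at most
$(n-k+m)(\ell_k+O(n^{11/12}))$, and so has the corresponding block column of
$L$. The matrix $D$ has $O(n)$ nonzero entries of length $O(n\log n)$. By
\eqref{eq_sum}, the size is at most $\Theta_n/m+O(n^{35/12})$.

{\it Lower bound.} Take any $m$-block decomposition. The minors
$\al_m,\al_{2m},\ldots$ are nonzero. We can permute the rows inside each block
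so that all leading minors become nonzero. This only permutes rows of $L$
inside blocks, and keeps the size.

Let $k$ be a regular multiple of $m$ with the property of
Lemma~\ref{l_kernel}. Since $U=(LD)^{-1}A$, the block row of $U$ which ends at
row $k$ has entries $x^{(i)}\cdot a^k_j$, where $x^{(1)},\ldots,x^{(m)}$ is a
rational basis of $K_k$. Let $X_k$ be the matrix with these rows. As functions
of the columns of a $k\times m$ matrix $V$, both $\det(X_kV)$ and
$\det(W_k\,|\,V)$ are nonzero alternating forms on the $m$-dimensional quotient
by the columns of $W_k$. So
$$
\det(X_kV)=\theta\det(W_k\,|\,V)
$$
for a nonzero rational $\theta$.

It follows that the numbers $\theta\al^k_{k,j}$, $j\ge k$, are minors of $U$,
and so they are integers. As $n-k\ge\Delta$, there is a good pair for the index
$k$. Hence $|\theta|\ge2^{-2\Delta}$. The diagonal block of $U$ has determinant
$\theta\al_k$, so Hadamard's inequality gives
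$$
\sum_{i=1}^m\log\|x^{(i)}\|\ge\log|\theta\al_k|-O(\log n)\ge\ell_k-O(\Delta).
$$
By Lemma~\ref{l_kernel}, the row given by $x^{(i)}$ has at least
$n-k-5n\log n/w$ entries of length at least $\log\|x^{(i)}\|-O(w\log n)$. So
the block row has total length at least $(n-k)\ell_k-O(n\Delta)$.

Only $O(\Delta\log^2n)$ multiples of $m$ were left out. We sum over $k$ and
treat $L$ in the same way. By \eqref{eq_sum}, the size is at least
$\Theta_n/m-O(n^2\Delta\log^3n)$. \qed
\end{proof}

\section{Examples of Cancellation over $\mathbb{Z}$}

\begin{example}[A large determinant is not enough]
Take Kronecker powers of the equality
$$
\begin{pmatrix}1&1\\1&-1\end{pmatrix}=
\begin{pmatrix}1&0\\1&1\end{pmatrix}
\begin{pmatrix}1&0\\0&-2\end{pmatrix}
\begin{pmatrix}1&1\\0&1\end{pmatrix}.
$$
On the left we get Hadamard matrices, whose determinants have the largest
possible absolute value $n^{n/2}$. On the right the triangular factors consist
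of zeros and ones.
\end{example}

\begin{example}[One row can be cancelled completely]
\label{ex_row}
Let $\xi$ be a fair bit and $k=\lfloor n/3\rfloor$. With probability $1-o(1)$
the last row of $A$ has at least $k-1$ zeros. Take the first $k-1$ columns in
which they stand, and the first $k-1$ rows. By (F1), with probability $1-o(1)$
this block and $A$ are nonsingular. Then there is an admissible order which
starts with this block and has the last row of $A$ in position $k$. For this
order $\br_k=0$, and row $k$ of $U$ in \eqref{eq_minors} is $\al_{k-1}$ times a
row of zeros and ones. So Proposition~\ref{p_rows} must allow exceptional
indices.
\end{example}

\begin{example}[The condition on primes is needed]
Let $\xi$ be a fair sign. It is constant modulo $2$, and every minor of order
$k$ is divisible by $2^{k-1}$. The proof of Lemma~\ref{l_minors} remains valid
for this $\xi$. If we move the powers $2^{k-1}$ into $D$, we get a
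decomposition of size at most $\Theta_n-n^3/3+o(n^3)$ with probability
$1-o(1)$. So the bound of Theorem~\ref{t_main}(a) fails in its second term.
\end{example}

\section{Conclusion}

For a random matrix whose entries have a fixed bounded integer law, not
constant modulo any prime, the decomposition of \cite{MS} is a shortest
triangular decomposition up to $o(n^3)$ bits out of $\Theta(n^3\log n)$, with
probability tending to one. So its operation count, which is that of matrix
multiplication, cannot be turned into a subcubic bit complexity as long as the
factors are written entry by entry. Pivot blocks of a fixed order $m$, with
integer factors, shorten the output asymptotically by a factor of exactly $m$.
We have not determined the true order of the saving that pivoting and
cancellation give inside the error term.

\end{document}
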